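# Gaussian Universality at the Double Descent Peak with Linearly Dependent Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** For ridge regression with covariates $X=AZB$, Moniri and Hassani showed that the limiting estimation error at a fixed penalty is unchanged when the i.i.d. entries of $Z$ are replaced by Gaussians. They also observed that temporal dependence moves the double descent peak. We ask whether universality holds at the top of the peak, where the limiting formula has a pole and the error remains random. We prove that it holds in distribution, with no bound on the norms or condition numbers of $A$ and $B$, and we find the law of the ridgeless error explicitly. The main step is a Cauchy law for the inverse of an arbitrary two-sided compression of $Z$. It also extends the Tao–Vu theorem on the least singular value to these matrices, which in general have neither independent rows nor independent columns.

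## 1 Introduction

The risk of high-dimensional ridge regression is usually described by a law of large numbers: it converges to a constant determined by a fixed-point equation (Dobriban and Wager, 2018; Hastie et al., 2022). Moniri and Hassani (2024) give such a description for non-Gaussian covariates $X=AZB$, where $A$ mixes the samples and $B$ mixes the features. They prove that the constant is universal and show that redundancy in $A$ shifts the double descent peak.

Their universality theorem keeps the penalty fixed. As the penalty vanishes and the ranks of $A$ and $B$ approach each other, the peak becomes a pole. The error is then governed by a few of the smallest singular values of $X$, and it no longer concentrates. *Is its distribution still universal?*

The known route to such results conditions on all but a few rows (Tao and Vu, 2010). When $A$ and $B$ are rank deficient, the relevant matrix is a compression $U^\top ZV$, and each of its entries may depend on all of $Z$. Ill-conditioned factors add a second difficulty, since the error then depends on singular vectors in prescribed directions.

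In this paper, we answer the question affirmatively. We first show that every block of fixed size in the inverse of a compression has a matrix Cauchy limit. We deduce universality of the estimation error throughout the critical window around the pole, and then compute the ridgeless law. As an application, we exhibit two moving-average filters with the same limiting spectrum whose peaks have linear and exponential height.

## 2 Preliminaries

We observe $X\in\mathbb R^{n\times d}$ and $y=X\beta_\star+\varepsilon$, where $\varepsilon\sim\mathsf N(0,\sigma^2I_n)$ and $\sigma>0$. The ridge estimator and its error are
$$\hat\beta=(X^\top X+n\lambda I)^{-1}X^\top y,\qquad R(\hat\beta)=\|\hat\beta-\beta_\star\|^2 .$$
For $\lambda=0$ we set $\hat\beta=X^+y$. All limits are along sequences of problems in which $n,d,A,B,\lambda,\sigma$ and the signal strength $\alpha$ may vary.

**Condition 1 (Covariate Structure).** $X=AZB$, where $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{d\times d}$ are deterministic and nonzero. The entries of $Z$ are independent, with mean zero, variance one and uniformly bounded sub-Gaussian norms.

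**Condition 2 (Random Coefficient).** $\beta_\star\sim\mathsf N(0,\alpha^2I_d/d)$ with $\alpha\ge0$, and $Z,\beta_\star,\varepsilon$ are independent.

The optimal penalty is $\lambda_\star=\sigma^2d/(\alpha^2n)$. We write $\mathcal V$ for the variance term, which is the value of $R(\hat\beta)$ when $\alpha=0$.

Let $a_1\ge\dots\ge a_n$ and $b_1\ge\dots\ge b_d$ be the eigenvalues of $A^\top A$ and $B^\top B$. At finite $n$, the fixed-point equation of Moniri and Hassani can be written as
$$k=\sum_i\frac{a_i}{a_i+\tilde\kappa}=\sum_j\frac{b_j}{b_j+\kappa},\qquad k\kappa\tilde\kappa=n\lambda. \tag{1}$$
It has a unique positive solution for $\lambda>0$, because $k\kappa\tilde\kappa$ decreases from $\infty$ to $0$ as $k$ runs from $0$ to $\min(\operatorname{rank}A,\operatorname{rank}B)$. Define
$$N_A=\sum_i\frac{a_i\tilde\kappa}{(a_i+\tilde\kappa)^2},\qquad N_B=\sum_j\frac{b_j\kappa}{(b_j+\kappa)^2},\qquad N=N_A+N_B .$$
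Their prediction for the variance is then
$$-\frac{\sigma^2}{n}\frac{dk}{d\lambda}=\frac{\sigma^2}{k}\cdot\frac{\sum_i a_i(a_i+\tilde\kappa)^{-2}\,\sum_j b_j(b_j+\kappa)^{-2}}{N-N_AN_B/k}.$$
The denominator lies between $N/2$ and $N$, so $N$ measures the distance to the pole. For $\lambda=0$ we define $k$ and $N$ by their limits. In that case $k$ is the smaller of the two ranks, and $N\le|\operatorname{rank}A-\operatorname{rank}B|$.

**Condition 3 (Critical Window).** $k\to\infty$ and $N$ stays bounded.

Since the error can have any order of magnitude, we compare laws on a multiplicative scale. We write $R\approx\tilde R$ if, for every $\epsilon>0$, eventually
$$\mathbb P(\tilde R\le(1-\epsilon)x)-\epsilon\le\mathbb P(R\le x)\le\mathbb P(\tilde R\le(1+\epsilon)x)+\epsilon\quad\text{for all }x>0 .$$
Thus $R$ and $\tilde R$ have the same limit laws under every deterministic normalization.

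### 2.1 Related Work

Atanasov et al. (2024) derive risk formulas for Gaussian covariates with spatio-temporal covariance. For independent samples, Cheng and Montanari (2024) prove approximations in relative error. The local laws of Yang (2019) and Wang and Qin (2026) treat $AZB$ with bounded factors and are applied to its largest eigenvalues. These results do not give the distribution of the error under Condition 3.

Edelman (1988) found the limit law of the least singular value of a square Gaussian matrix. Tao and Vu (2010) proved its universality for independent entries, and Che and Lopatto (2019) developed an approach through Dyson Brownian motion. Letwin and Polavarapu (2026) and Häggblom (2026) study the lower tail after multiplication by one deterministic factor, which leaves the columns independent. Cauchy laws for resolvents of symmetric matrices appear in Brouwer (1995) and Aizenman and Warzel (2015).

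The closest work to our proof is Tao and Vu (2010). We borrow their ideas of studying the inverse through a small random sample, and of expressing a few of its columns through the kernel of the other rows. Lemma 8 adapts the cumulant method of He, Knowles and Rosenthal (2018). The use of determinantal weights in double descent goes back to Dereziński, Liang and Mahoney (2020). The step that replaces independence is in Lemmas 9 and 10: rows in any fixed number of prescribed directions can be made Gaussian, even when third moments do not vanish.

## 3 Main Results

### 3.1 The Inverse of a Compression

Let $\mathcal K_s$ denote the matrix Cauchy law, that is, the law of $Y'Y^{-1}$ for independent $s\times s$ standard Gaussian matrices $Y,Y'$.

**Theorem 4 (Cauchy Law).** *Let $Z$ be as in Condition 1. Let $U\in\mathbb R^{n\times k}$ and $V\in\mathbb R^{d\times k}$ be deterministic with orthonormal columns, where $k\to\infty$ and $n,d\ge k$ are arbitrary. Then $U^\top ZV$ is invertible with probability $1-o(1)$. For each fixed $s$, the top left $s\times s$ block of $\sqrt k\,(U^\top ZV)^{-1}$ converges in distribution to $\mathcal K_s$.*

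The statement holds along every sequence, so the convergence is uniform in $U$ and $V$. Rotating their columns gives the same limit in any prescribed orthonormal directions.

**Proof Sketch.** We continuously replace $s$ rows of the compression by Gaussian rows, preserving the covariance. In the cumulant expansion, the second-order term vanishes and terms of order at least four are small. The third-order term is not small in absolute value. We show that it cancels by differentiating along a random rotation on the other side of the matrix. Once a few rows and columns are Gaussian, linear algebra identifies the limit. The full proof is in Appendix A.

### 3.2 Universality

**Theorem 5 (Universality at the Peak).** *Assume Conditions 1–3 and $0\le\lambda\le\lambda_\star$. Let $\tilde\beta$ be the ridge estimator for the design $\tilde X=AGB$, where $G$ has i.i.d. standard Gaussian entries. Then*
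$$R(\hat\beta)\approx R(\tilde\beta).$$

Taking $\alpha=0$ shows that $\mathcal V$ is universal under Conditions 1 and 3 with no further restriction on $\lambda$. The Gaussian law depends on $A$ and $B$ only through their singular values, so their singular vectors are also asymptotically irrelevant.

**Proof Sketch.** Given $X$, the Laplace transform of the error is determined by three values of the characteristic polynomial of $X^\top X$. Its coefficients are weighted sums of squared minors of a rotation of $Z$. Under Condition 3, the minors that matter differ from one reference minor in boundedly many rows and columns. Gaussian sketching reduces these sums to finitely many minors, to which Theorem 4 applies. The full proof is in Appendix B.

### 3.3 Precise Asymptotics

Let $D_A$ and $D_B$ be the diagonal matrices of nonzero singular values of $A$ and $B$.

**Theorem 6.** *Assume Condition 1 and $\lambda=0$. Let $\operatorname{rank}A=k+r$ and $\operatorname{rank}B=k$, with $r\ge0$ fixed and $k\to\infty$. Then*
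$$\mathcal V\approx\frac{\sigma^2\,\|D_A^{-1}(I-\Pi)g\|^2\,\|D_B^{-1}g'\|^2}{k\,\chi^2_{r+1}} .$$
*Here $\Pi$ projects onto the span of $D_A^{-1}g_1,\dots,D_A^{-1}g_r$. The vectors $g,g',g_1,\dots,g_r$ are standard Gaussian, independent of each other and of the chi-squared variable. If $B$ has the larger rank, the roles of $A$ and $B$ are exchanged.*

The rest of the ridgeless error is the squared projection of $\beta_\star$ onto $\ker X$, which is $O_{\mathbb P}(\alpha^2)$.

**Proof.** Condition 3 holds because $N\le r$. The law of $\mathcal V=\|X^+\varepsilon\|^2$ depends only on the nonzero singular values of $X$, which explains the symmetry between $A$ and $B$. By Theorem 5 we may take $X=D_AGD_B$, with $G$ Gaussian of size $(k+r)\times k$.

In the polar decomposition $G=OT$, the factor $O$ is a uniformly random orthonormal frame, independent of $T=(G^\top G)^{1/2}$. We have
$$X^+g=D_B^{-1}T^{-1}w,\qquad w=(D_AO)^+g .$$
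The vector $T^{-1}w$ is rotation invariant, so its direction can be written as $g'/\|g'\|$, independently of its norm. Its squared norm has the law of $\|w\|^2/\chi^2_{r+1}$. Indeed, $1/(G^\top G)^{-1}_{11}$ is the squared distance from one column of $G$ to the span of the others.

Finally, $D_AOw$ is the projection of $g$ onto the range of $D_AO$. The orthogonal complement of this range is $D_A^{-1}(\operatorname{range}O)^\perp$. Hence $\|w\|=\|Ow\|$ has the law of $\|D_A^{-1}(I-\Pi)g\|$. Since $\|g'\|^2/k\to1$, the claim follows. ∎

## 4 Special Cases

Throughout this section $\lambda=0$.

**Case 1: Equal ranks.** For all $A$ and $B$ of rank $k\to\infty$,
$$\mathcal V\approx\frac{\sigma^2\|A^+g\|^2\|B^+g'\|^2}{k\,\chi_1^2}.$$

**Case 2: No dominant small singular value.** Suppose that the ranks differ by a fixed $r$, and that $\|A^+\|/\|A^+\|_F\to0$ and $\|B^+\|/\|B^+\|_F\to0$. The two quadratic forms in Theorem 6 concentrate, and $\|D_A^{-1}\Pi g\|=O_{\mathbb P}(\|A^+\|)$ is negligible. Therefore
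$$\frac{k\,\mathcal V}{\sigma^2\|A^+\|_F^2\|B^+\|_F^2}\Rightarrow\frac1{\chi^2_{|r|+1}} .$$

**Case 3: Projections.** Taking $A=UU^\top$ and $B=VV^\top$ leads to Edelman's law for every compression. The proof is in Appendix C.

**Corollary 7.** *In the setting of Theorem 4, for every $t\ge0$,*
$$\mathbb P\big(\sqrt k\,s_{\min}(U^\top ZV)\le t\big)\to1-e^{-t-t^2/2}.$$

### 4.1 Examples

We revisit the two examples of Moniri and Hassani, with $B=I$, fixed $\alpha$ and $\sigma$, and innovations satisfying Condition 1.

**Example 1 (Moving Average).** Let $x_t=z_t-\theta z_{t-1}$ with $z_0=0$, and let $d=n$. In Case 1, $A^{-1}g$ is an AR(1) path with coefficient $\theta$. Hence
$$\begin{aligned}
|\theta|<1:&\quad R(\hat\beta)/n\Rightarrow\frac{\sigma^2}{(1-\theta^2)\chi_1^2},\\
|\theta|=1:&\quad R(\hat\beta)/n^2\Rightarrow\frac{\sigma^2\int_0^1\mathsf B_t^2\,dt}{\chi_1^2},\\
|\theta|>1:&\quad R(\hat\beta)/\theta^{2n+2}\Rightarrow\frac{\sigma^2\,\mathsf C^2}{(\theta^2-1)^2}.
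\end{aligned}$$
Here $\mathsf B$ is an independent Brownian motion and $\mathsf C$ is standard Cauchy. The three limits follow from the law of large numbers, Donsker's theorem, and the convergence of $\theta^{-t}(A^{-1}g)_t=\sum_{j\le t}\theta^{-j}g_j$, respectively.

For $0<|\theta|<1$, the triangular Toeplitz matrices with coefficients $(1,-\theta)$ and $(-\theta,1)$ have the same limiting singular value distribution. They therefore give the same limiting risk at every fixed penalty. At the peak, the first gives an error of order $n$ and the second an exponentially large one.

**Example 2 (Redundancy).** Let $n$ be even, with $x_t=z_t$ for odd $t$ and $x_t=\omega z_t+(1-\omega)z_{t-1}$ for even $t$. If $\omega=0$ and $d=n/2+r$, Case 2 gives
$$R(\hat\beta)/d\Rightarrow\sigma^2/(2\chi^2_{|r|+1}).$$
If $0<\omega\le1$ and $d=n/2$, then (1) gives $\tilde\kappa=\omega$ and $N\le n\omega$. Thus Theorem 5 covers the shifted peak for all $\omega=O(1/n)$, although $A$ then has full rank.

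## 5 Conclusions

Gaussian universality for linearly dependent covariates persists at the double descent peak as a statement about the whole distribution of the error. This distribution depends on individual singular values of $A$ and $B$ that their limiting spectra do not record. We have not pursued convergence rates, heavy-tailed entries, or the intermediate regime in which $N\to\infty$ and $N=o(k)$.

## Appendix A. Proof of Theorem 4

### A.1 Notation

A *frame matrix* is a $k\times k$ matrix
$$W=k^{-1/2}\sum_{i,j}z_{ij}u_iv_j^\top,\qquad\sum_iu_iu_i^\top=\sum_jv_jv_j^\top=I_k,$$
with finitely many deterministic vectors $u_i,v_j$, and with $z_{ij}$ as in Condition 1. The matrix $U^\top ZV/\sqrt k$ is of this form, and the class is closed under transposition. Note that $\|u_i\|\le1$ and $\sum_i\|u_i\|^2=k$, and likewise for $v_j$. We omit zero vectors and write $\hat u=u/\|u\|$.

For $k^{-2}\le\eta\le1$, set
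$$Q=\begin{pmatrix}\eta I&W\\W^\top&-\eta I\end{pmatrix}^{-1}=\begin{pmatrix}\eta(WW^\top+\eta^2)^{-1}&W(W^\top W+\eta^2)^{-1}\\(W^\top W+\eta^2)^{-1}W^\top&-\eta(W^\top W+\eta^2)^{-1}\end{pmatrix}.$$
Every test vector lies in one block. It is either *left*, like $u_i$, or *right*, like $v_j$. We write $Q_{xy}=x^\top Qy$. Squaring $Q$ gives the Ward identity
$$\|Qx\|^2=|Q_{xx}|/\eta. \tag{2}$$
Let $\nabla_{u,v}$ be the derivative in $W$ along $uv^\top$, so that
$$\nabla_{u,v}Q_{xy}=-Q_{xu}Q_{vy}-Q_{xv}Q_{uy}. \tag{3}$$

We write $\xi\prec\zeta$ if $\mathbb P(|\xi|>k^\epsilon\zeta)\le k^{-C}$ for all $\epsilon,C>0$ and large $k$, uniformly over frame matrices, indices and deterministic unit test vectors. After vectors are normalized, all resolvent expressions below are bounded by powers of $k$, and their bounds are at least a negative power of $k$. Such estimates can be multiplied and integrated. By Markov's inequality they can also be averaged against deterministic weights, so the number of indices plays no role.

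We use the cumulant expansion
$$\mathbb E[zf(z)]=\sum_{q=1}^L\frac{c_{q+1}(z)}{q!}\mathbb Ef^{(q)}(z)+O_L\Big(\mathbb E\big[(1+|z|^{L+2})\sup_{|t|\le|z|}|f^{(L+1)}(t)|\big]\Big). \tag{4}$$
It is exact for polynomials of degree at most $L$, and follows in general from Taylor's theorem.

To control remainders, suppose that $Q_{xy}\prec\phi\le k^{1/4}$ for all unit test vectors. Let $\Lambda$ be the largest absolute entry of $Q$ on the vectors $x,y,\hat u_i,\hat v_j$. Let $\Lambda_t$ be the same quantity after $z_{ij}$ is replaced by $t$, where $|t|\le|z_{ij}|$. The resolvent identity gives
$$\Lambda_t\le\Lambda+4|z_{ij}|k^{-1/2}\Lambda\Lambda_t .$$
Hence $\sup_t\Lambda_t\prec\phi$, and the entry bounds also hold inside the remainder of (4).

### A.2 Bounding the Resolvent

**Lemma 8.** *At $\eta=1/(k\log k)$, we have $Q_{xy}\prec1$.*

**Proof.** Fix a small $\delta>0$ and put $\phi=k^\delta$. Suppose that $Q_{xy}\prec\phi$ for all unit test vectors, at some $\eta\in[1/k,1]$. Set $\psi=(k\eta)^{-1/2}$, and let $m>0$ be the normalized trace of the upper left block of $Q$. The lower right block has normalized trace $-m$. For a left vector $x$, the definition of $Q$ gives
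$$D:=x^\top y-(\eta+m)Q_{xy}=k^{-1/2}\sum_{i,j}z_{ij}(x^\top u_i)Q_{v_jy}-mQ_{xy}.$$
We claim that
$$D\prec\phi^7\psi. \tag{5}$$

Write $\mathbb ED^{2p}=\mathbb E[D\cdot D^{2p-1}]$, use the second expression for the first factor, and apply (4). We show that each resulting term in which $t$ copies of $D$ are differentiated is bounded by $(\phi^7\psi)^{t+1}|D|^{2p-1-t}$ in the sense of $\prec$.

Define
$$f_i=|Q_{x\hat u_i}|+|Q_{y\hat u_i}|+\psi,\qquad h_j=|Q_{x\hat v_j}|+|Q_{y\hat v_j}|+\psi .$$
By (2) and Cauchy–Schwarz, for $a\in\{0,1\}$ and $b\in\{0,1,2\}$,
$$\sum_i|x^\top u_i|\,\|u_i\|f_i^a\prec\sqrt k\,(\phi\psi)^a,\qquad\sum_j\|v_j\|^2h_j^b\prec k(\phi\psi)^b. \tag{6}$$
Let $\partial=\partial/\partial z_{ij}$ and $w=\phi\|u_i\|\|v_j\|/\sqrt k$. Equations (2) and (3) give $\partial^lm\prec w^l\psi^2$ for $l\ge1$, and
$$\partial^lQ_{\hat v_jy}\prec w^l\begin{cases}h_j,&l=0,\\f_i+h_j,&l\ge1,\end{cases}\qquad\partial^lD\prec\phi w^l\begin{cases}f_ih_j,&l=1,\\f_i+h_j,&l\ge2.\end{cases} \tag{7}$$

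*Terms with $q=1$.* Sum over $i$ first, using $\sum_i(x^\top u_i)u_i=x$. Differentiating $Q_{v_jy}$ produces
$$mQ_{xy}-k^{-1}\sum_jQ_{xv_j}Q_{v_jy}.$$
The first term cancels $-mQ_{xy}$, and the second is $\prec\phi\psi^2$. Differentiating a copy of $D$ produces $k^{-1}\sum_jQ_{v_jy}\nabla_{x,v_j}D$. This is $\prec\phi^4\psi^2$ by (6), since $\nabla_{x,\hat v_j}D\prec\phi^2h_j$.

*Terms with $q\ge2$.* Expand the product of the bounds (7). Every monomial contains:

- the factor $f_ih_j^2$, if $t=q$;
- one of $f_ih_j$ and $h_j^2$, if $t=q-1$;
- one of $f_i$ and $h_j$, if $t\le q-2$.

Let $\nu=3,2,1$ in these cases. Apply (6) to the listed factor, and bound the remaining copies of $f_i$ and $h_j$ by $\phi$. The coefficient of $|D|^{2p-1-t}$ is then
$$\prec\phi^{q+3t+5}k^{1-q/2}\psi^\nu\le(\phi^7\psi)^{t+1},$$
where we used $k^{-1/2}\le\psi$ and $\phi\le\sqrt k$.

The total remainder is $\prec k\phi^{4p}(\phi/\sqrt k)^{L+1}$, which is at most $\psi^{2p}$ for large $L$. Young's inequality now gives $\mathbb ED^{2p}\prec(\phi^7\psi)^{2p}$. Since $p$ is arbitrary, (5) follows.

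*Decreasing $\eta$.* Suppose also that $\eta\ge k^{-1+16\delta}$, so that $D\prec k^{-\delta}$. Averaging over $x=y$ in an orthonormal basis gives $1-(\eta+m)m\prec k^{-\delta}$. Hence $(\eta+m)^{-1}\prec1$, and (5) improves the hypothesis to $Q_{xy}\prec1$. Right vectors $x$ are handled by transposition.

The function $\eta|Q_{xx}(\eta)|$ is increasing. Integrating $|\partial_\eta Q_{xy}|\le\|Qx\|\|Qy\|$ therefore gives, for $\eta'<\eta$,
$$|Q_{xy}(\eta')|\le|Q_{xy}(\eta)|+(\eta/\eta')\,|Q_{xx}(\eta)Q_{yy}(\eta)|^{1/2}. \tag{8}$$
Start at $\eta=1$, where $\|Q\|\le1$. Alternating (8) with the improvement above, we reach $\eta=k^{-1+16\delta}$ in finitely many steps. One more use of (8) gives $Q_{xy}\prec k^{16\delta}$ at $\eta=1/(k\log k)$. Since $\delta$ is arbitrary, the lemma follows. ∎

### A.3 Cancellation of Cubic Terms

From now on $\eta=1/(k\log k)$. An *observable* is a function $\Phi=\varphi((Q_{ab})_{a,b\in\mathcal A})$. Here $\mathcal A$ is a list of boundedly many deterministic unit test vectors, and $\varphi$ is a fixed smooth function that has polynomial growth, as do its derivatives. By (3) and Lemma 8, an observable and its derivatives of any fixed order along unit directions $uv^\top$ are $\prec1$.

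**Lemma 9.** *Let $\Theta$ be the symmetric trilinear form on right vectors associated with one of the cubic forms*
$$v\mapsto\Phi\,Q_{av}Q_{a'v}Q_{a''v},\qquad v\mapsto\Phi\,Q_{av}Q_{vv},\qquad a,a',a''\in\mathcal A .$$
*Let $(c,\xi)$ be independent of $W$, where $|c|\le1$ and $\xi$ is a unit right vector with $\mathbb E\xi\xi^\top=I/k$. Then*
$$\mathbb E[c\,\Theta(\xi,\xi,\xi)]\prec k^{-1/2}.$$

**Proof.** Let $\zeta$ be a copy of $\xi$ independent of everything else. Put $\Omega=\zeta\xi^\top-\xi\zeta^\top$ and $\Psi(W)=\Theta(\zeta,\xi,\xi)$. We compute
$$\Delta=\mathbb E\Big[c\,\frac d{dt}\Psi(We^{t\Omega})\Big|_{t=0}\Big]$$
in two ways.

*Rotating the test vectors.* Replacing $W$ by $We^{t\Omega}$ is equivalent to applying $e^{t\Omega}$ to every right test vector. We have
$$\Omega\zeta=-\xi+(\xi^\top\zeta)\zeta,\qquad\Omega\xi=\zeta-(\xi^\top\zeta)\xi .$$
Also $\mathbb E|\xi^\top\zeta|\le k^{-1/2}$, and $\mathbb E\|\Omega a\|\le2k^{-1/2}$ for each right vector $a\in\mathcal A$. Thus
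$$\Delta=-\mathbb E[c\,\Theta(\xi,\xi,\xi)]+2\,\mathbb E\,\Theta(\zeta,\zeta,\mathbb E[c\xi])+O_\prec(k^{-1/2}).$$
Since $\|\mathbb E[c\xi]\|\le k^{-1/2}$, it remains to prove $\Delta\prec k^{-1/2}$.

*Expanding in the entries.* The derivative also equals $k^{-1/2}\sum_{i,j}z_{ij}\nabla_{u_i,\Omega^\top v_j}\Psi$. Apply (4) with $L=2$.

For each $i$, the term $q=1$ pairs a symmetric Hessian with the antisymmetric matrix $\sum_jv_j(\Omega^\top v_j)^\top=\Omega$. It therefore vanishes. The remainder is
$$\prec k^{-2}\sum_i\|u_i\|^2\sum_j\|v_j\|\,\|\Omega^\top v_j\|\le k^{-1/2}\|\Omega\|_F\le2k^{-1/2}.$$

For $q=2$, use $\Omega^\top v_j=(\zeta^\top v_j)\xi-(\xi^\top v_j)\zeta$. The two parts are treated identically. Up to a constant, the second is $k^{-3/2}\sum_i\|u_i\|^3\,\mathbb ES_i$, where
$$S_i=\mathbb E_{c,\xi,\zeta}\sum_jc\;c_3(z_{ij})\|v_j\|^2(\xi^\top v_j)\,\nabla^2_{\hat u_i,\hat v_j}\nabla_{\hat u_i,\zeta}\Psi .$$
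It suffices to show that $S_i\prec1$.

By (3), the last derivative is a sum of boundedly many products. In each product, the only factors depending on both $j$ and $(\xi,\zeta)$ are $Q_{\xi\hat v_j}$ and $Q_{\zeta\hat v_j}$, and there are at most two of them. Write the lower right block of $Q$ as $-P^2$ with $P$ symmetric. For unit right vectors,
$$Q_{vv'}=-\langle Pv,Pv'\rangle,\qquad\|Pv\|^2=|Q_{vv}|\prec1 .$$
Each product therefore has the form $\langle\mathbf F(\xi,\zeta),\mathbf H_j\rangle$ in a tensor power of $\mathbb R^k$, with $\|\mathbf F\|,\|\mathbf H_j\|\prec1$. Its contribution to $S_i$ is
$$\Big\langle\mathbb E_{c,\xi,\zeta}[c\,\xi\otimes\mathbf F],\ \sum_jc_3(z_{ij})\|v_j\|^2\,v_j\otimes\mathbf H_j\Big\rangle .$$
Apply Bessel's inequality to both factors. Since $\mathbb E\xi\xi^\top=I/k$, the first has squared norm at most $k^{-1}\mathbb E_{\xi,\zeta}\|\mathbf F\|^2\prec k^{-1}$. Since $\sum_jv_jv_j^\top=I$, the second has squared norm at most $C\sum_j\|v_j\|^4\|\mathbf H_j\|^2\prec k$. Hence $S_i\prec1$. ∎

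### A.4 Making a Few Rows Gaussian

**Lemma 10.** *Let $P$ be a deterministic orthogonal projection of fixed rank $s$. Let $\Gamma$ be independent of $W$, with i.i.d. $\mathsf N(0,1/k)$ entries. Then $W'=(I-P)W+P\Gamma$ has the law of a frame matrix, and every observable satisfies*
$$\mathbb E\Phi(W)-\mathbb E\Phi(W')\prec k^{-1/2}.$$

**Proof.** Let $e_1,\dots,e_s$ be an orthonormal basis of the range of $P$. We can represent $P\Gamma$ as $k^{-1/2}\sum_{l,j}g_{lj}e_lv_j^\top$ with standard Gaussian $g_{lj}$. For $\theta\in[0,\pi/2]$,
$$W_\theta=(I-P)W+P(W\cos\theta+\Gamma\sin\theta)$$
is then a frame matrix. Its left vectors are $(I-P+P\cos\theta)u_i$ and $e_l\sin\theta$. Denote them all by $u_i(\theta)$, and denote all the entries by $z_{ij}$. They satisfy
$$\sum_i(\dot u_iu_i^\top+u_i\dot u_i^\top)=0,\qquad\sum_i\|\dot u_i\|^2=s,\qquad\sum_i\|\dot u_i\|\|u_i\|\le\sqrt{sk}.$$

Apply (4) with $L=2$ to
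$$\frac d{d\theta}\mathbb E\Phi(W_\theta)=k^{-1/2}\sum_{i,j}\mathbb E[z_{ij}\nabla_{\dot u_i,v_j}\Phi].$$
The term $q=1$ vanishes by the first identity. The remainder is $\prec k^{-2}\cdot\sqrt{sk}\cdot k$. With $u_i'=\dot u_i/\|\dot u_i\|$, the term $q=2$ is
$$\frac1{2\sqrt k}\sum_i\|\dot u_i\|\|u_i\|^2\sum_j\frac{\|v_j\|^2}{k}\,c_3(z_{ij})\|v_j\|\;\mathbb E\nabla_{u_i',\hat v_j}\nabla^2_{\hat u_i,\hat v_j}\Phi .$$
For fixed $i$, the derivative is a sum of cubic forms in $\hat v_j$ of the kinds in Lemma 9, with $\hat u_i$ and $u_i'$ added to $\mathcal A$. Choosing $\xi=\hat v_j$ with probability $\|v_j\|^2/k$ gives $\mathbb E\xi\xi^\top=I/k$. By Lemma 9 the inner sum is $\prec k^{-1/2}$, and hence so is the whole term. Integrating over $\theta$ completes the proof. ∎

By transposition, the lemma also applies to columns.

### A.5 Identifying the Limit

All convergences below are uniform over frame matrices and deterministic test vectors.

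**Removing the regularization.** Let $e$ be a unit left vector and take $P=ee^\top$. Choose a unit vector $v\in\ker((I-P)W)$, independently of $\Gamma$. Then $W'v=ge/\sqrt k$ with $g$ standard Gaussian, so $W'W'^\top\succeq g^2ee^\top/k$. Consequently
$$Q_{ee}(W')\le\eta k/g^2\to0 .$$
Lemma 10 with $\varphi(x)=x^2/(1+x^2)$ shows that $Q_{ee}(W)\to0$ in probability. The same holds for right vectors.

Now take $e$ uniform on the sphere, independent of $W$. If $u$ is a left singular vector for $s_{\min}=s_{\min}(W)$, then
$$Q_{ee}\ge\frac{\eta\,(e^\top u)^2}{s_{\min}^2+\eta^2}=\frac{k(e^\top u)^2\log k}{1+s_{\min}^2/\eta^2}.$$
Since $k(e^\top u)^2\Rightarrow\chi_1^2$, it follows that $s_{\min}/\eta\to\infty$ in probability. In particular, $W$ is invertible with probability $1-o(1)$. For deterministic left and right unit vectors $e$ and $f$, the singular value decomposition gives
$$|f^\top W^{-1}e-Q_{fe}|\le(\eta/s_{\min})\,|Q_{ee}Q_{ff}|^{1/2}\to0 .$$
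Thus Lemma 10 holds, with error $o(1)$, for smooth compactly supported functions of $F^\top W^{-1}E$. Here $E$ and $F$ are any deterministic $k\times s$ matrices with orthonormal columns. Such test functions suffice to prove convergence to a probability law.

**Random directions.** Let $F$ be uniformly random and independent of $W$. By the preceding step with $P=EE^\top$, we may replace $W$ by $W'$. Choose a $k\times s$ orthonormal frame $K$ in $\ker((I-P)W)$. Then $W'K=EY/\sqrt k$, where $Y$ is standard Gaussian and independent of $(K,F)$. Hence
$$F^\top W'^{-1}E=(\sqrt k\,F^\top K)\,Y^{-1}\Rightarrow\mathcal K_s .$$
A $k\times s$ matrix with i.i.d. $\mathsf N(0,1/k)$ entries is a uniform frame times a matrix tending to $I_s$. Therefore, for two such matrices independent of each other and of $W$,
$$\Gamma_1^\top W^{-1}\Gamma_2\Rightarrow\mathcal K_s. \tag{9}$$

**Prescribed directions.** To find the law of the top left block of $W^{-1}$, make the first $s$ rows Gaussian and then the first $s$ columns. The resulting matrix is
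$$\begin{pmatrix}\Gamma_0&\Gamma_1^\top\\\Gamma_2&W_0\end{pmatrix},$$
with independent blocks. Here $W_0$ is $\sqrt{(k-s)/k}$ times a frame matrix of size $k-s$. The top left block of the inverse is $(\Gamma_0-\Gamma_1^\top W_0^{-1}\Gamma_2)^{-1}$. Since $\Gamma_0\to0$, (9) shows that it converges in law to $-YY'^{-1}$, which has law $\mathcal K_s$. ∎

## Appendix B. Proof of Theorem 5

We may assume $\lambda>0$. Indeed, for each ridgeless problem in the sequence, a sufficiently small positive penalty changes $k$, $N$ and the two error laws as little as we wish.

Put $\ell=n\lambda$ and $k_0=\lfloor k\rfloor$. Let $e_m$ be the $m$th elementary symmetric polynomial in the eigenvalues $\mu_1,\dots,\mu_d$ of $X^\top X$, and define $\tilde e_m$ likewise for $\tilde X$. Set
$$\pi_m=\frac{e_m\ell^{-m}}{\det(I+X^\top X/\ell)} .$$
This is the law of a sum of independent Bernoulli variables with means $p_j=\mu_j/(\mu_j+\ell)$.

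### B.1 Coefficients of the Characteristic Polynomial

**Proposition 11.** *Under Conditions 1 and 3, the following hold.*

*(a) $\sum_m\pi_m(m-k_0)^2=O_{\mathbb P}(1)$.*

*(b) For each fixed $M$, one can couple $Z$ and $G$ so that*
$$e_m/e_{k_0}=(1+o_{\mathbb P}(1))\,\tilde e_m/\tilde e_{k_0}\qquad\text{for all }|m-k_0|\le M .$$

**Proof.** Adding rows and columns to $Z$ with weights $a_i=b_j=0$ does not change $e_m$, so we may assume $n,d\ge2k_0$. Let the columns of $U$ and $V$ be ordered eigenbases of $A^\top A$ and $BB^\top$, and put $W=U^\top ZV/\sqrt k$. By (1) and the Cauchy–Binet formula,
$$e_m\ell^{-m}=\sum_{|S|=|T|=m}\ \prod_{i\in S}\frac{a_i}{\tilde\kappa}\prod_{j\in T}\frac{b_j}{\kappa}\,\det(W_{S,T})^2. \tag{10}$$

**Step 1: Pivoting.** Split the rows and columns of $W$ after the first $k_0$. By Theorem 4, $W_{11}$ is invertible with probability $1-o(1)$. The relation $(y_1,y_2)=W(x_1,x_2)$ is then equivalent to $(x_1,y_2)=\mathcal T(y_1,x_2)$, where
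$$\mathcal T=\begin{pmatrix}W_{11}^{-1}&-W_{11}^{-1}W_{12}\\W_{21}W_{11}^{-1}&W_{22}-W_{21}W_{11}^{-1}W_{12}\end{pmatrix}.$$
The graphs of $W$ and $\mathcal T$ differ by a permutation of coordinates. Comparing their Plücker coordinates gives $|\det W_{S,T}/\det W_{11}|=|\det\mathcal T_{I,J}|$, with
$$I=([k_0]\setminus T)\sqcup(S\setminus[k_0]),\qquad J=([k_0]\setminus S)\sqcup(T\setminus[k_0]).$$

Give the row index $i$ of $W$ the weight $\bar a_i=\tilde\kappa/a_i$ if $i\le k_0$, and $\bar a_i=a_i/\tilde\kappa$ otherwise. Define $\bar b_j$ likewise for column indices, using $b_j$ and $\kappa$. Let $\mathcal S$ be $\mathcal T$ with each row and column multiplied by the square root of the weight of its index. The term $(S,T)$ of (10), divided by the term $S=T=[k_0]$, is then $\det(\mathcal S_{I,J})^2$.

The weights satisfy
$$\sum_i\min(1,\bar a_i)+\sum_j\min(1,\bar b_j)\le N_1:=8N+4. \tag{11}$$
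To see this, let $t_i=a_i/(a_i+\tilde\kappa)$ and $k'=\#\{i:t_i\ge1/2\}$. Then $\sum_i|t_i-1_{i\le k'}|\le2N_A$, and so $|k'-k_0|\le2N_A+1$. It remains to use $\min(1,\bar a_i)\le2|t_i-1_{i\le k_0}|$ and to argue in the same way for $B$.

**Step 2: Compressions of $\mathcal T$.** Let $E$ and $F$ be deterministic and block diagonal, with $s$ orthonormal columns in each block. We claim that, uniformly in $E$ and $F$,
$$F^\top\mathcal TE\Rightarrow\mathcal K_{2s}. \tag{12}$$

Rotate the four index blocks so that these columns are coordinate vectors, and call those coordinates marked. Let $W_+$ be the square submatrix of $W$ that uses the first $k_0$ rows and columns together with the marked ones. The relations $y=W_+x$, with $y$ supported on marked coordinates, define a subspace of the $4s$ marked coordinates. This subspace is the graph of the marked block of $W_+^{-1}$. After a permutation of coordinates, it is also the graph of $F^\top\mathcal TE$.

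By Theorem 4, the subspace converges in law to the column span of a $4s\times2s$ Gaussian matrix. This law is invariant under permutations of coordinates, which proves (12).

**Step 3: Only small minors matter.** Given $Z$, choose $(I,J)$ with probability proportional to $\det(\mathcal S_{I,J})^2$. The corresponding size $m=|S|$ has law $\pi$, and $|m-k_0|\le|I|$. The generating function of $|I|$ is proportional to $\det(\mathrm{Id}+t\mathcal S^\top\mathcal S)$. Thus $|I|$ is a sum of independent Bernoulli variables, with mean
$$h=\sum_l\frac{s_l(\mathcal S)^2}{1+s_l(\mathcal S)^2}.$$

Delete the at most $N_1$ rows and columns of weight greater than one, and call the result $\mathcal S_0$. Interlacing gives $h\le N_1+\|\mathcal S_0\|_F^2$. For independent standard Gaussian vectors $g,g'$, (11) and (12) imply $g^\top\mathcal S_0g'=O_{\mathbb P}(1)$. On the other hand, the Paley–Zygmund inequality gives
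$$\mathbb P\big(|g^\top\mathcal S_0g'|\ge\|\mathcal S_0\|_F/2\mid Z\big)\ge1/16 .$$
Hence $h=O_{\mathbb P}(1)$. Since $\sum_m\pi_m(m-k_0)^2\le h+h^2$, part (a) follows.

We also need a bound conditional on $m$, because $\pi_m$ may be very small. Let $\phi_l$ be the left singular vectors of $\operatorname{diag}(\sqrt{a_i})\,W\operatorname{diag}(\sqrt{b_j})$. For $e_m>0$,
$$\mathbb P(i\in S\mid m,Z)=a_i\frac{\partial\log e_m}{\partial a_i}=\sum_l\phi_l(i)^2\,\frac{\mu_le^{(l)}_{m-1}}{\mu_le^{(l)}_{m-1}+e^{(l)}_m},$$
where $e^{(l)}$ omits $\mu_l$. By Newton's inequalities, these probabilities are nondecreasing in $m$. Their sum over $i$ is $m$, so they change by a total of one when $m$ increases by one. The same holds for $T$.

Since $2|I|=|S\triangle[k_0]|+|T\triangle[k_0]|$, the function $m\mapsto\mathbb E[|I|\mid m,Z]$ is therefore $1$-Lipschitz. Comparing it with its average under $\pi$ gives
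$$\mathbb E[|I|\mid m,Z]\le2h+|m-k_0|. \tag{13}$$
Fix $\epsilon>0$. By (13) and Markov's inequality, there is a constant $M'$ with the following property for all large $k$. With probability at least $1-\epsilon$, restricting (10) to $|I|\le M'$ retains a fraction at least $1-\epsilon$ of the sum, for every $|m-k_0|\le M$. This holds for both $Z$ and $G$.

**Step 4: Sketching.** The *type* $\tau=(\tau_1,\dots,\tau_4)$ of $(I,J)$ records its numbers of indices in the four blocks. It determines $m$. Let $\Sigma_\tau$ be the sum of $\det(\mathcal S_{I,J})^2$ over pairs of type $\tau$. There are boundedly many types with $|I|\le M'$. We discard those whose weights all vanish, which are the same for $Z$ and $G$.

Let $\Xi=\operatorname{diag}(\Xi_1,\Xi_2)$ and $\Xi'=\operatorname{diag}(\Xi_3,\Xi_4)$, where the $\Xi_l$ are independent standard Gaussian matrices with $\tau_l$ columns. Distinct maximal minors of a Gaussian matrix are orthogonal, so Cauchy–Binet gives
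$$\mathbb E_{\Xi,\Xi'}\det(\Xi^\top\mathcal S\Xi')^2=\tau_1!\,\tau_2!\,\tau_3!\,\tau_4!\;\Sigma_\tau .$$
A Gaussian polynomial $f$ of degree $q$ satisfies the hypercontractive inequality $\mathbb Ef^4\le9^q(\mathbb Ef^2)^2$. Therefore a normalized average $\hat\Sigma_\tau$ of $L$ independent sketches estimates $\Sigma_\tau$ within a factor $1\pm\epsilon$, simultaneously for all these types, with probability at least $1-\epsilon$. The number $L$ depends only on $M'$ and $\epsilon$.

Condition on the sketches. Orthonormalizing their weighted columns within each block gives
$$\hat\Sigma_\tau=\sum_{l=1}^Lw_{\tau l}\det(F_{\tau l}^\top\mathcal TE_{\tau l})^2,$$
where the positive weights and the orthonormal frames do not depend on $Z$. All these frames lie in the ranges of a single pair $E,F$ as in Step 2, with $s$ fixed.

By (12), the laws of the vector $(\log|\det(F_{\tau l}^\top\mathcal TE_{\tau l})|)_{\tau,l}$ under $Z$ and $G$ are at Prokhorov distance $o(1)$, uniformly in the frames. Indeed, the coordinates of the frames relative to $E,F$ range over a compact set, and every limiting determinant is almost surely nonzero.

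The vector $(\log\hat\Sigma_\tau)_\tau$ is a $2$-Lipschitz function of this vector in the supremum norm, whatever the weights are. Averaging over the sketches, the laws of $(\log\Sigma_\tau)_\tau$ under $Z$ and $G$ are at Prokhorov distance $O(\epsilon)+o(1)$. Strassen's theorem turns this into a coupling. Together with Step 3, letting $\epsilon\downarrow0$ proves (b). ∎

### B.2 From Coefficients to the Error

Let $q_j=1-p_j$ and $\rho=\lambda/\lambda_\star\in[0,1]$. Given $X$, the vector $\hat\beta-\beta_\star$ is centered Gaussian, with covariance eigenvalues $(\sigma^2/\ell)\,q_j(p_j+\rho q_j)$. Hence, for $t\ge0$,
$$\mathcal L(t):=\mathbb E\big[e^{-t\ell R(\hat\beta)/(2\sigma^2)}\mid X\big]=\prod_j\big(1+tq_j(p_j+\rho q_j)\big)^{-1/2}.$$
Let $z_\pm$ be the roots of $z^2-(2+t)z+1+t\rho$. Since $\rho\le1$,
$$(2+t)^{-1}\le z_-\le1\le z_+\le2+t .$$
Each factor $1+tq_j(p_j+\rho q_j)$ equals $(p_j+z_+q_j)(p_j+z_-q_j)$. Therefore
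$$\mathcal L(t)=\frac{\mathcal P(1)}{\sqrt{\mathcal P(z_+)\mathcal P(z_-)}},\qquad\mathcal P(z)=\sum_m\frac{e_m}{e_{k_0}}\ell^{-m}z^{d-m}. \tag{14}$$

Fix a small $\epsilon>0$. By Proposition 11(a), there is a constant $H$ such that $\sum_m\pi_m(m-k_0)^2\le H^2$ for both designs, with probability at least $1-\epsilon$. On this event $\sum_jp_jq_j\le H^2$.

Suppose that $\mathcal L(t)\ge\epsilon$. Then $\sum_j\min(1,tp_jq_j)\le3\log(1/\epsilon)$. The normalized terms of $\mathcal P(z_\pm)$ form the law of a Bernoulli sum with means $p_j^\pm=p_j/(p_j+z_\pm q_j)$, and
$$|p_j^\pm-p_j|\le\min\big(1,(2+t)p_jq_j\big).$$
Coupling the Bernoulli variables shows that, under either of these laws, the mean of $|m-k_0|$ is at most
$$H'=H+2H^2+3\log(1/\epsilon).$$
Thus the terms with $|m-k_0|\le M:=\lceil H'/\epsilon\rceil$ carry a fraction at least $1-\epsilon$ of each of the three sums in (14).

Use the coupling of Proposition 11(b) with this $M$. With probability at least $1-\epsilon-o(1)$, we have $\mathcal L(t)/\tilde{\mathcal L}(t)=1+O(\epsilon)$ for every $t$ at which both transforms are at least $\epsilon$. Both are continuous and nonincreasing from $1$. Once the smaller reaches $\epsilon$, both are $O(\epsilon)$ and remain so. Taking expectations and letting $\epsilon\downarrow0$ gives
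$$\sup_{t\ge0}\big|\mathbb Ee^{-tR(\hat\beta)}-\mathbb Ee^{-tR(\tilde\beta)}\big|\to0. \tag{15}$$

Suppose that one of the inequalities defining $R(\hat\beta)\approx R(\tilde\beta)$ fails along a sequence of points $x_n>0$. Pass to a subsequence along which $R(\hat\beta)/x_n$ and $R(\tilde\beta)/x_n$ converge in law on $[0,\infty]$. By (15) the limits have the same Laplace transform, so they coincide. The portmanteau theorem then contradicts the assumed failure. ∎

## Appendix C. Proof of Corollary 7

Take $A=UU^\top$ and $B=VV^\top$, with $\lambda>0$ so small that $N\le1$ and the solution of (1) is within one of the common rank $k$. Let $\nu_1\ge\dots\ge\nu_k$ be the inverse squared singular values of $U^\top ZV$, and let $\tilde\nu_j$ be their Gaussian counterparts.

The elementary symmetric polynomials of $(\nu_j)$ are the ratios $e_{k-j}/e_k$. By Proposition 11(b) and a diagonal argument, there is a coupling under which each fixed one agrees with its Gaussian counterpart up to a factor $1+o_{\mathbb P}(1)$. In particular, $\sum_j\nu_j/\sum_j\tilde\nu_j\to1$.

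Put $x_j=\nu_j/\sum_l\nu_l$, and define $\tilde x_j$ likewise. Newton's identities give $\sum_jx_j^p-\sum_j\tilde x_j^p\to0$ in probability for every fixed $p$. Since
$$x_1^p\le\sum_jx_j^p\le x_1^{p-1},$$
taking $p$ large shows that $x_1-\tilde x_1\to0$ in probability.

For a $k\times k$ Gaussian matrix $G$ and an independent standard Gaussian vector $g$, the variable $\|G^{-1}g\|^2$ has the law of $\chi_k^2/\chi_1^2$. The Paley–Zygmund inequality, applied to $g$, gives $\sum_j\tilde\nu_j=\|G^{-1}\|_F^2=O_{\mathbb P}(k)$. Hence $(\nu_1-\tilde\nu_1)/k\to0$ in probability. The corollary now follows from Edelman's theorem, which states that $\mathbb P(\sqrt k\,s_{\min}(G)\le t)\to1-e^{-t-t^2/2}$. ∎
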